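\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\hi}{\overline{\sigma}_j}
\newcommand{\lo}{\underline{\sigma}_j}

\title{A Short Proof of the Existence Condition for Zero-Determinant
Strategies in Undiscounted Repeated Games with Finitely Many Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero-determinant strategy lets one player of a repeated game impose a linear
relation on the long-run payoffs. For finite stage games repeated with perfect
monitoring and no discounting, Ueda proved that a player has such a strategy
exactly when some nonzero affine function of the payoffs is kept nonpositive by
one of her actions and nonnegative by another. We give a shorter proof of this
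theorem. Eliminating the strategy from the defining equation leaves one double
inequality, from which necessity and sufficiency both follow by substitution.
The proof also shows that the strategy can be chosen to mix the same two actions
after every action profile.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A zero-determinant (ZD) strategy looks only at the last round of a repeated game,
and yet it forces the long-run payoffs to obey a linear equation, whatever the
other players do. Press and Dyson found such strategies in the prisoner's dilemma
\cite{PreDys2012}, and Akin explained their effect without determinants
\cite{Aki2016}. Later work covered many players \cite{HWTN2014,PHRT2015},
discounting \cite{HTS2015}, and arbitrary action spaces \cite{McAHau2016}.

Some stage games, such as rock-paper-scissors, admit no ZD strategy
\cite{UedTan2020}. Ueda characterized the finite stage games which admit one,
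under perfect monitoring and without discounting \cite{Ued2022}. Most of his
proof is spent on sufficiency, where a strategy is assembled from pieces of the
payoff vectors and then checked. He later gave a second construction, a
nearest-neighbor random walk on the actions \cite{Ued2023}. The two-point
strategies of McAvoy and Hauert \cite{McAHau2016} are easier to write down.
However, the version obtained by restricting the player to two actions satisfies
the defining equation only on the restricted set of action profiles, and so does
not by itself prove the theorem \cite[Sec.~5]{Ued2023}.

Here we prove Ueda's theorem, in the same setting and at full strength, without
assembling a strategy. The defining equation prescribes the mean of certain
coefficients, so it is solvable exactly when the prescribed value lies between
the smallest and the largest coefficient. Two of the resulting bounds do not
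involve the coefficients, and these two are Ueda's condition. All the others hold
once the two extreme coefficients are far enough from the rest.

Section~\ref{sec:preliminaries} fixes the notation. Section~\ref{sec:result}
contains the proof, an example, and a comparison with the earlier arguments,
including the ideas borrowed from them. Section~\ref{sec:conclusion} comments on
the scope of the proof.

\section{Preliminaries}
\label{sec:preliminaries}
Our notation follows Ref.~\cite{Ued2022}. There are $N\geq 2$ players. Player $j$
has a finite nonempty action set $A_j=\{1,\dots,M_j\}$ and a payoff function
$s_j:\mathcal{A}\to\mathbb{R}$, where $\mathcal{A}:=\prod_{k=1}^N A_k$. An action
profile is written $\bm{\sigma}=(\sigma_j,\sigma_{-j})$, with $\sigma_{-j}$
listing the actions of the other players. We let $s_0$ be the constant function
$1$. This stage game is played in rounds $t=1,2,\dots$, all past actions are
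observed, and payoffs are averaged over time without discounting.

A \emph{time-independent memory-one strategy} $T_j$ assigns to each profile
$\bm{\sigma}'$ a probability distribution $T_j(\cdot|\bm{\sigma}')$ on $A_j$.
Player $j$ draws her action from this distribution whenever $\bm{\sigma}'$ was
played in the preceding round. Her action in the first round is arbitrary. The
\emph{Press--Dyson vectors} of $T_j$ are
$\hat{T}_j(\sigma_j|\bm{\sigma}')
:=T_j(\sigma_j|\bm{\sigma}')-\delta_{\sigma_j,\sigma'_j}$,
with $\delta$ the Kronecker delta.

\begin{definition}[\cite{PreDys2012,McAHau2016,Ued2022,Ued2023}]
\label{def:ZDS}
Let $B:\mathcal{A}\to\mathbb{R}$ be not identically zero. A time-independent
memory-one strategy $T_j$ \emph{controls} $B$ if there are real coefficients
$\{c_{\sigma_j}\}$, not all equal, such that
\begin{equation}
 \sum_{\sigma_j} c_{\sigma_j}\hat{T}_j(\sigma_j|\bm{\sigma}') = B(\bm{\sigma}')
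 \qquad (\forall \bm{\sigma}'\in\mathcal{A}).
 \label{eq:ZDS}
\end{equation}
It is a \emph{ZD strategy} if it controls some $B\not\equiv 0$ of the form
$B=\sum_{k=0}^N\alpha_k s_k$.
\end{definition}

The requirement in Ref.~\cite{Ued2022} that the $\alpha_k$ are not all zero is
implied by $B\not\equiv0$. Inserting the definition of $\hat{T}_j$ turns
Eq.~\eqref{eq:ZDS} into the form used by McAvoy and Hauert \cite{McAHau2016}:
\begin{equation}
 \sum_{\sigma_j} c_{\sigma_j}T_j(\sigma_j|\bm{\sigma}')
 = c_{\sigma'_j}+B(\bm{\sigma}')
 \qquad (\forall \bm{\sigma}'\in\mathcal{A}).
 \label{eq:mean}
\end{equation}
Thus $B$ is the expected one-round increment of the bounded quantity
$c_{\sigma_j}$, and the time average of the expectation of $B$ tends to zero.
This known fact motivates the definition, but it is not used in the proof.

\section{Results}
\label{sec:result}
\subsection{Proof of the existence condition}

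\begin{theorem}[Ueda \cite{Ued2022}]
\label{thr:existence}
Let the stage game be finite, and let $B:\mathcal{A}\to\mathbb{R}$ be not
identically zero. Player $j$ has a time-independent memory-one strategy
controlling $B$ if and only if there are two different actions $\hi,\lo\in A_j$
with
\begin{equation}
 B(\hi,\sigma_{-j})\leq 0\leq B(\lo,\sigma_{-j}) \qquad (\forall\sigma_{-j}).
 \label{eq:condition}
\end{equation}
In particular, she has a ZD strategy if and only if two such actions exist for
some $B=\sum_{k=0}^N\alpha_k s_k$ which is not identically zero.
\end{theorem}

\noindent\textit{Proof.}
Consider any coefficients $c$ which are largest at an action $\hi$ and smallest
at an action $\lo$. The means of $c$ under probability distributions on $A_j$
fill exactly the interval $[c_{\lo},c_{\hi}]$, and the distribution
$T_j(\cdot|\bm{\sigma}')$ can be chosen separately for each $\bm{\sigma}'$. Hence
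Eq.~\eqref{eq:mean} is solved by some strategy $T_j$ if and only if
\begin{equation}
 c_{\lo}-c_{\sigma'_j}\;\leq\; B(\bm{\sigma}')\;\leq\; c_{\hi}-c_{\sigma'_j}
 \qquad (\forall\bm{\sigma}'\in\mathcal{A}).
 \label{eq:key}
\end{equation}

(Necessity) Take the coefficients of a strategy controlling $B$. They are not all
equal, so $\hi\neq\lo$. Putting $\sigma'_j=\hi$ in the upper bound of
\eqref{eq:key} and $\sigma'_j=\lo$ in the lower bound gives \eqref{eq:condition}.

(Sufficiency) Given $\hi\neq\lo$ satisfying \eqref{eq:condition}, let
$W:=\max_{\bm{\sigma}}|B(\bm{\sigma})|>0$ and take
\begin{equation}
 c_{\hi}=W,\qquad c_{\lo}=-W,\qquad c_{\sigma_j}=0 \ \text{ otherwise}.
 \label{eq:c}
\end{equation}
The upper bound in \eqref{eq:key} is $0$ for $\sigma'_j=\hi$ and at least $W$
otherwise. The lower bound is $0$ for $\sigma'_j=\lo$ and at most $-W$ otherwise.
So \eqref{eq:key} holds. \hfill$\Box$

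\medskip
The proof needs no formula for the strategy, but one is easily read off.

\begin{corollary}
\label{cor:twopoint}
In a finite stage game, let $B\not\equiv0$ satisfy \eqref{eq:condition} with
$\hi\neq\lo$, and let $W$ and $c$ be as in Eq.~\eqref{eq:c}. Then $B$ is
controlled by the strategy which, after any profile $\bm{\sigma}'\in\mathcal{A}$,
plays $\hi$ with probability
\begin{equation}
 p(\bm{\sigma}'):=\frac12+\frac{c_{\sigma'_j}+B(\bm{\sigma}')}{2W}
 \label{eq:p}
\end{equation}
and plays $\lo$ otherwise.
\end{corollary}

\noindent\textit{Proof.}
Inequality \eqref{eq:key} says that $|c_{\sigma'_j}+B(\bm{\sigma}')|\leq W$, so
$0\leq p\leq1$. The mean of $c$ is $Wp-W(1-p)=c_{\sigma'_j}+B(\bm{\sigma}')$,
which is Eq.~\eqref{eq:mean}. \hfill$\Box$

\subsection{Example}
We illustrate the proof with a three-action version of the prisoner's dilemma.
Each of two players chooses $\sigma_j\in\{1,2,3\}$ and gives up $\sigma_j-1$
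units, which are doubled and passed to the opponent:
\begin{equation}
 s_1(\bm{\sigma})=2(\sigma_2-1)-(\sigma_1-1),\qquad
 s_2(\bm{\sigma})=2(\sigma_1-1)-(\sigma_2-1).
\end{equation}
Let $B:=(s_1-s_2)/3=\sigma_2-\sigma_1$. Condition \eqref{eq:condition} holds for
player $1$ with $\overline{\sigma}_1=3$ and $\underline{\sigma}_1=1$, while $B$
takes both signs when $\sigma_1=2$. Here $W=2$ and $(c_1,c_2,c_3)=(-2,0,2)$, so
Eq.~\eqref{eq:p} becomes
\begin{equation}
 p(\bm{\sigma}')=\frac{(\sigma'_1-1)+(\sigma'_2-1)}{4}.
\end{equation}
Player $1$ therefore gives two units with probability equal to a quarter of the
total given up in the last round, and gives nothing otherwise. As a check, the
left-hand side of Eq.~\eqref{eq:ZDS} is
$(4p-2)-(2\sigma'_1-4)=\sigma'_2-\sigma'_1$ at all nine profiles. This ZD
strategy drives the difference between the expected average payoffs to zero.

\subsection{Relation to other proofs}
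The original proof \cite{Ued2022} treats the two directions by separate
arguments. For sufficiency, it splits $B$ into $2M_j$ vectors according to the
player's own action and the sign of $B$. These are recombined into Press--Dyson
vectors, by three formulas when $M_j>2$ and by two others when $M_j=2$. In each
case one must check normalization, signs, magnitudes, and Eq.~\eqref{eq:ZDS}. We
retain two ideas from that proof. One is to look at the largest and smallest
coefficients for necessity. The other is the pattern \eqref{eq:c}, which appears
there, up to scale, at the end of the case $M_j>2$.

The construction in Theorem~1 of Ref.~\cite{Ued2023} uses only
\eqref{eq:condition}, so it is a second proof of sufficiency, and the simplest
earlier one known to us. The actions are arranged on a line with the two special
actions at its ends, and the player steps to a neighbor with probability $|B|/W$,
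in the direction given by the sign of $B$. The verification uses the same
splitting of $B$, separate formulas for the two ends and the interior, and two
telescoping sums. Necessity is quoted from Ref.~\cite{Ued2022}.

In the present proof, $B$ is not split, the actions are not ordered, and $M_j=2$
is not a special case. No Press--Dyson vector has to be built or checked. The
only fact used is that the convex hull of finitely many real numbers is the
interval between the extreme ones, and one application of it serves both
directions.

For fixed coefficients, this way of solving Eq.~\eqref{eq:mean} is not new.
McAvoy and Hauert \cite{McAHau2016} solve it by mixing two actions (their
function $\psi$ is our $-c$). Inequalities of the type \eqref{eq:key} are used by
Cheng et al.\ \cite{CCHCS2026} for a particular security game. Our contribution
is to observe that, with the coefficients left free, \eqref{eq:key} yields the
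whole of Theorem~\ref{thr:existence} at once. On the profiles with
$\sigma'_j\in\{\hi,\lo\}$, Eq.~\eqref{eq:p} is the two-point strategy of McAvoy
and Hauert as restated in Proposition~3 of Ref.~\cite{Ued2023}, with scale $2W$.
Corollary~\ref{cor:twopoint} extends it to the remaining profiles, as
Definition~\ref{def:ZDS} requires, without bringing in a third action.

\section{Concluding Remarks}
\label{sec:conclusion}
The existence condition \eqref{eq:condition} consists of those bounds in
\eqref{eq:key} from which the coefficients cancel. No choice of coefficients can
relax them, and the choice \eqref{eq:c} satisfies all the others. This explains
why only two actions enter the condition, however many the player has.

Finiteness of the game was needed for $c$ to attain its extremes and for $B$ to
be bounded. In particular, the strategy \eqref{eq:p} with $W=\sup|B|$ solves
Eq.~\eqref{eq:mean} on arbitrary action sets, provided that $B\not\equiv0$ is
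bounded and satisfies \eqref{eq:condition} with $\hi\neq\lo$. We make no claim
about necessity when $A_j$ is infinite. Discounting, imperfect monitoring, and
strategies other than memory-one strategies also lie outside
Theorem~\ref{thr:existence}. For the payoff relations which a wider class of
strategies can enforce, with or without discounting, see Dimou and McAvoy
\cite{DimMcA2025}.

\end{document}
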